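# A Short Proof of the Frequency-Domain Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meijer, Nouwens, Dolk and Heemels showed that exact samples of the input-output spectra of a controllable discrete-time linear system with $n_x$ states span all of its length-$L$ trajectories, provided that the input samples are collectively persistently exciting of order $L+n_x$. We prove this theorem, under the same assumptions, with one dimension count and one induction. The count is classical, but we apply it to trajectories instead of annihilators. It then shows that a window of a trajectory lies in the span of the data whenever all earlier windows do. By controllability, the trajectory can be started from rest, which begins the induction. No left kernels, polynomial matrices, Cayley–Hamilton theorem or preliminary state-input rank lemma are needed.

## I. Introduction

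Much of direct data-driven control rests on the possibility of replacing a model by the linear span of measured data. For controllable linear time-invariant (LTI) systems with sufficiently exciting inputs, this is justified by Willems' fundamental lemma (WFL) [1] and its extension to multiple data sets [2]. Since plants are often measured in the frequency domain, one would like to do the same with sampled spectra. After a result for stable systems and a single data set [3], Meijer et al. [4] obtained a frequency-domain WFL that allows unstable systems and several input directions per frequency. Later work on related questions treats predictive control [5], periodic trajectories [6], inputs from signal generators [7] and infinite-dimensional systems [8].

The proof in [4], which is modelled on [2], has three stages: (a) a kernel vector of a state-input data matrix is shifted $n_x$ times, and a dimension count eliminates its input part, (b) the Cayley–Hamilton theorem and controllability eliminate its state part, and (c) the resulting rank property is transferred to the outputs through observability and Toeplitz matrices. Other proofs of WFL are known. The original one [1] works with polynomial annihilators. The quantitative proof in [9] builds on the characteristic-polynomial technique of adaptive control [10], and [11] gives a constructive proof for single-input systems.

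In this paper, we prove the main theorem of [4] by an induction along a single trajectory. The closest earlier argument is that of [1]. The idea of playing $n_x+1$ shifts against a codimension of at most $n_x$ is due to that paper, and it also appears in [2], [4]. Our contribution is to shift a trajectory that starts from rest, rather than an annihilator of the data. The count then supplies an induction step directly, and the algebra that follows it in the earlier proofs is no longer needed. To our knowledge, this argument has not appeared before.

Section II recalls the setting. Section III states the results and compares the proof with earlier ones. Section IV gives two consequences and an example, and Section V concludes. The proofs are in the Appendix, whose Parts A and B form the complete proof of the theorem.

**Notation.** We write $j=\sqrt{-1}$ and denote entrywise complex conjugation by $(\cdot)^*$. The vector $(u,v)$ is obtained by stacking $u$ on top of $v$. For a sequence $w$, the vector $w_{[a,b]}=(w_a,\dots,w_b)$ is called a *window* of length $b-a+1$. A finite sequence is identified with its stacked vector, and its samples are numbered from $0$.

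## II. Problem statement

Consider the real LTI system

$$
\Sigma:\qquad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k, \tag{1}
$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$. As in [4], the pair $(A,B)$ is controllable, i.e., every state can be reached from the zero state in finitely many steps. Neither stability nor observability is assumed.

**Definition 1.** A sequence $w_k=(u_k,y_k)$, defined on an interval of integers, is a *trajectory* of $\Sigma$ if it satisfies (1) for some state sequence. The vector space of length-$K$ trajectories $w_{[0,K-1]}$ is denoted by $\mathcal B_K$.

By time invariance, every length-$K$ window of a trajectory belongs to $\mathcal B_K$.

**Definition 2** ([4, Definition 3]). A pair of conjugate-symmetric spectra $U(\omega)$, $Y(\omega)$ is an *input-output spectrum* of $\Sigma$ if some conjugate-symmetric $X(\omega)$ satisfies $e^{j\omega}X=AX+BU$ and $Y=CX+DU$ on $[-\pi,\pi)$.

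The data consist of $Q$ input-output spectra, sampled at $\omega_0,\dots,\omega_{M-1}\in[0,\pi)$. We denote the samples by $U^i_m$ and $Y^i_m$, where $i=1,\dots,Q$ and $m=0,\dots,M-1$. All that we use from Definition 2 is that there are vectors $X^i_m\in\mathbb C^{n_x}$ with

$$
e^{j\omega_m}X^i_m=AX^i_m+BU^i_m,\qquad Y^i_m=CX^i_m+DU^i_m. \tag{2}
$$

Our aim is to show from first principles that these samples span $\mathcal B_L$ under the excitation condition of [4].

## III. Main results

### A. Collective persistence of excitation

For a family of samples $V=\{V^i_m\}$, let $F_K(V)$ be the matrix with the $MQ$ columns

$$
\big(V^i_m,\ e^{j\omega_m}V^i_m,\ \dots,\ e^{j\omega_m(K-1)}V^i_m\big),
$$

ordered first by $i$ and then by $m$. Its real form is

$$
\Gamma_K(V)=\begin{bmatrix}\operatorname{Re}F_K(V)&\operatorname{Im}F_K(V)\end{bmatrix}.
$$

**Definition 3** ([4, Definition 4]). The input samples $U=\{U^i_m\}$ are *collectively persistently exciting* (CPE) of order $K$ if $\begin{bmatrix}F_K(U)&F_K^*(U)\end{bmatrix}$ has full row rank $n_uK$.

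### B. The frequency-domain fundamental lemma

The following lemma contains the count and the induction.

**Lemma 1.** *Let $(A,B)$ be controllable, $L\geq1$ and $N=L+n_x$. Let $\mathcal S\subseteq\mathcal B_L$ and $\mathcal V\subseteq\mathcal B_N$ be subspaces such that*

*(i) every length-$L$ window of an element of $\mathcal V$ lies in $\mathcal S$, and*

*(ii) $\dim\mathcal V\geq n_uN$.*

*Then $\mathcal S=\mathcal B_L$.*

The idea is that a length-$L$ window of a trajectory on $\mathbb Z$ is contained in exactly $n_x+1$ windows of length $N$. For $L=1$ and $n_x=2$, these are the rows of

$$
\begin{matrix}
\boxed{w_t}&w_{t+1}&w_{t+2}\\
w_{t-1}&\boxed{w_t}&w_{t+1}\\
w_{t-2}&w_{t-1}&\boxed{w_t}
\end{matrix}
$$

By (ii), some nontrivial combination of the rows lies in $\mathcal V$. Take the topmost row that occurs in it, and read the combination in the column of that row's box. Only earlier samples stand below the box. By (i), $w_t$ therefore lies in $\mathcal S$ as soon as the earlier samples do.

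Applying Lemma 1 to the multisines described by the data gives the main theorem of [4].

**Theorem 1** ([4, Theorem 1]). *Let $(A,B)$ be controllable and $L\geq1$. Let $U$, $Y$ be samples of $Q$ input-output spectra of $\Sigma$ at $M$ frequencies, with $U$ CPE of order $L+n_x$. Then real length-$L$ sequences $u$, $y$ form a trajectory of $\Sigma$ if and only if*

$$
\begin{bmatrix}u_{[0,L-1]}\\ y_{[0,L-1]}\end{bmatrix}
=\begin{bmatrix}\Gamma_L(U)\\ \Gamma_L(Y)\end{bmatrix}g
\quad\text{for some }g\in\mathbb R^{2MQ}. \tag{3}
$$

We make three comments on the proof. Firstly, each assumption is used once: CPE gives (ii), and controllability gives a trajectory that starts from rest. No bound on the time needed to reach a state is required, so the Cayley–Hamilton theorem does not enter implicitly either.

Secondly, $e^{j\omega_m}I-A$ is never inverted. An eigenvalue of $A$ at a sampled point $e^{j\omega_m}$ thus needs no separate treatment.

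Thirdly, the table below lists the tools on which the different routes rely. The time-domain routes [1], [2], [9] also need a passage from spectra to trajectories, such as Appendix B, before they yield Theorem 1. The fourth row is the adaptation to (2) of the classical spectral-line argument of adaptive control, see, e.g., [12]. We did not have access to the text of [5], so it is not part of the comparison.

| Route | Tools |
|---|---|
| State-space [2], [4] | Kernel vectors, count of shifts, back substitution, Cayley–Hamilton, Kalman rank test, transfer from states to outputs |
| Behavioral [1] | Annihilators, count of shifts, polynomial kernel representation and its controllability test, cancellation of a polynomial factor |
| Filtering [9], [10] | Cayley–Hamilton, rank of a matrix built from Markov parameters, transfer from states to outputs |
| Transfer function | Kernel vectors, clearing the denominator of $(zI-A)^{-1}$ with a degree bound, expansion at infinity, Kalman rank test, transfer from states to outputs |
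| This paper | Count of shifts, induction from rest |

This economy has a price: unlike [9], our argument gives no bounds on singular values.

## IV. Applications

### A. State-input rank and mixed data

The rank property [4, Lemma 2], which is the main step towards Theorem 1 in [4], now follows from the theorem. We state it in real form.

**Proposition 1.** *Under the assumptions of Theorem 1, and for any $X=\{X^i_m\}$ satisfying (2), the matrix $\begin{bmatrix}\Gamma_1(X)\\ \Gamma_L(U)\end{bmatrix}$ has full row rank.*

Lemma 1 also applies to time-domain records. Given finitely many finite trajectories, let $H_K(u^d)$ and $H_K(y^d)$ have as their columns all length-$K$ windows of the recorded inputs and outputs, respectively, in the same order.

**Proposition 2.** *Let $(A,B)$ be controllable, $L\geq1$ and $N=L+n_x$. Consider samples satisfying (2), together with recorded trajectories of $\Sigma$ of lengths at least $N$. If $\begin{bmatrix}\Gamma_N(U)&H_N(u^d)\end{bmatrix}$ has full row rank, then real length-$L$ sequences $u$, $y$ form a trajectory of $\Sigma$ if and only if*

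$$
\begin{bmatrix}u_{[0,L-1]}\\ y_{[0,L-1]}\end{bmatrix}
\in\operatorname{im}\begin{bmatrix}\Gamma_L(U)&H_L(u^d)\\ \Gamma_L(Y)&H_L(y^d)\end{bmatrix}.
$$

Either kind of data may be absent. Without spectral samples, this is the trajectory characterization of the time-domain WFL in [2].

### B. Example

We trace the induction for the integrator $x_{k+1}=x_k+u_k$, $y_k=x_k$, with $L=1$ and $N=2$. The single sample $(U,Y)=(-1+j,\,1)$ at $\omega_0=\pi/2$ satisfies (2) with $X=1$. In the ordering $(u_0,y_0,u_1,y_1)$, the real and imaginary parts of the corresponding sinusoid are

$$
d^1=(-1,1,-1,0),\qquad d^2=(1,0,-1,1).
$$

Their input parts are linearly independent, so the sample is CPE of order $2$. Let $\mathcal V$ be spanned by $d^1$ and $d^2$, and $\mathcal S$ by their length-one windows.

The impulse response has $w_k=0$ for $k<0$, $w_0=(1,0)$ and $w_k=(0,1)$ for $k>0$. It satisfies

$$
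w_{[0,1]}-w_{[-1,0]}=d^2,\qquad w_{[1,2]}-2w_{[0,1]}=d^1-d^2.
$$

Reading off the first samples gives $w_0\in\mathcal S$ and $w_1-2w_0\in\mathcal S$, hence $w_1\in\mathcal S$. The coefficients change from one step to the next. The induction needs only their existence, which is why it can do without a fixed recurrence such as the characteristic polynomial.

## V. Conclusions

We proved the frequency-domain fundamental lemma of [4] under its original assumptions of controllability and CPE of order $L+n_x$. Excitation leaves at most $n_x$ dimensions of length-$(L+n_x)$ trajectories unspanned, whereas each length-$L$ window lies in $n_x+1$ of these longer windows. Membership of the data span therefore propagates along every trajectory that starts from rest. The same argument covers time-domain and mixed data under the corresponding rank condition.

## Appendix – Proofs

### A. Proof of Lemma 1

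A trajectory is a linear function of its initial state and its input, so $\dim\mathcal B_N\leq n_x+n_uN$. By (ii), any $n_x+1$ elements of $\mathcal B_N$ therefore have a nontrivial linear combination in $\mathcal V$.

Fix an element of $\mathcal B_L$. It is a window of a trajectory $w$ on $\mathbb Z$ with $w_k=0$ for $k<0$: by controllability, we can steer from rest to its initial state, apply its input, and continue with zero input. It thus suffices to show that every window $a_t:=w_{[t,t+L-1]}$ lies in $\mathcal S$.

We use induction on $t$. For $t\leq-L$, we have $a_t=0\in\mathcal S$. Now suppose that $a_\tau\in\mathcal S$ for all $\tau<t$. Choose $c_0,\dots,c_{n_x}\in\mathbb R$, not all zero, such that

$$
\sum_{s=0}^{n_x}c_s\,w_{[t-s,\,t-s+N-1]}\in\mathcal V,
$$

and let $r$ be the least index with $c_r\neq0$. Since $r\leq n_x$, the samples $r,\dots,r+L-1$ of this sum form one of its length-$L$ windows. By (i),

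$$
c_r\,a_t+\sum_{s=r+1}^{n_x}c_s\,a_{t-(s-r)}\in\mathcal S.
$$

Every term after the first lies in $\mathcal S$ by the induction hypothesis. Hence $a_t\in\mathcal S$. ∎

### B. Proof of Theorem 1

Write $g\in\mathbb R^{2MQ}$ as $g=(\operatorname{Re}\gamma,-\operatorname{Im}\gamma)$ with $\gamma=(\gamma^i_m)\in\mathbb C^{MQ}$, and define the multisine

$$
(u^g_k,x^g_k,y^g_k)=\operatorname{Re}\sum_{i,m}\gamma^i_m\,e^{j\omega_mk}\,(U^i_m,X^i_m,Y^i_m),\qquad k\in\mathbb Z. \tag{4}
$$

Then $u^g_{[0,K-1]}=\Gamma_K(U)g$ and $y^g_{[0,K-1]}=\Gamma_K(Y)g$. Let $w^g_k=(u^g_k,y^g_k)$ and consider the subspaces

$$
\mathcal D_K=\{w^g_{[0,K-1]}\mid g\in\mathbb R^{2MQ}\}.
$$

The theorem asserts that $\mathcal D_L=\mathcal B_L$. We check the hypotheses of Lemma 1 for $\mathcal S=\mathcal D_L$ and $\mathcal V=\mathcal D_N$, where $N=L+n_x$.

- By (2), and since $A,B,C,D$ are real, (4) satisfies (1). Hence $\mathcal D_K\subseteq\mathcal B_K$ for every $K$.
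- Advancing (4) by $r$ steps only replaces $\gamma^i_m$ by $\gamma^i_me^{j\omega_mr}$. This gives (i).
- The columns of $F_N(U)$ and $F_N^*(U)$ are complex linear combinations of those of $\Gamma_N(U)$. By CPE, $\dim\mathcal D_N\geq\operatorname{rank}\Gamma_N(U)=n_uN$, which is (ii). ∎

### C. Proof of Proposition 1

Take $C=I$, $D=0$ and $Y=X$. Then (2) holds, which is all that Part B uses of Definition 2, so (3) describes the length-$L$ trajectories of this system. Every pair $(x_0,u_{[0,L-1]})$ occurs in such a trajectory. The rows of (3) that belong to $y_0=x_0$ and to $u_{[0,L-1]}$ then show that the stated matrix is surjective. ∎

### D. Proof of Proposition 2

For $K\in\{L,N\}$, let $\mathcal D'_K$ be spanned by $\mathcal D_K$ and all length-$K$ windows of the recorded trajectories. The first two items in Part B do not use CPE, and a window of a recorded window is again a recorded window. Hence $\mathcal D'_K\subseteq\mathcal B_K$, and (i) holds for $\mathcal S=\mathcal D'_L$ and $\mathcal V=\mathcal D'_N$. The rank assumption gives (ii). Lemma 1 yields $\mathcal D'_L=\mathcal B_L$, which is the claim. ∎
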